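# Single Query Descent Can Be Exact Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** All unbiased single-queried gradients of a multilinear extension have the same mean, but the descents they drive can favor different minima. We ask whether one of them makes descent sample the Gibbs distribution of every objective $Q:\{0,1\}^d\to[0,1]$. We construct one for which this holds exactly, at every learning rate $\eta$, with temperature $d\eta$. For $d\ge3$, no single-queried gradient whose law is continuous in the state achieves a smaller constant than $d$, even on the large-deviation scale. The proof determines the form of every such estimator, and shows that none is calibrated or linear in the queried value. With a slowly decreasing learning rate, our estimator reaches a global optimum using one noisy bit of feedback per step.

## 1 Introduction

Suppose that an objective $Q:\{0,1\}^d\to\mathbb R$ can be read only one value at a time. Its product-Bernoulli relaxation is
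$$
v(x)=\sum_{y\in\{0,1\}^d}Q(y)\,p_y(x),\qquad p_y(x)=\prod_{i=1}^d\big[x_iy_i+(1-x_i)(1-y_i)\big],
$$
for $x\in[0,1]^d$. Sornwanee (2026) studies the class of **single-queried stochastic gradients**, which are random vectors $G(x)$ that use one value of $Q$ and have mean $\nabla v(x)$. The class contains REINFORCE (Williams, 1992) and that paper's Easy Stochastic Gradients (ESG). Each member defines a **Single Query Descent (SQD)**,
$$
x\ \leftarrow\ x-\eta\,G(x).
$$

In Sornwanee's experiments, some members stall at a suboptimal value while others reach the optimum. Since their means agree, the difference comes from their noise. We ask whether that noise can be right for all objectives at once:

> Is there a single-queried stochastic gradient, and a constant $\tau$, such that for every oracle $Q$ and every learning rate $\eta$ the long-run law of SQD is proportional to $\exp(-v/(\tau\eta))$? How small can $\tau$ be?

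For such an estimator the learning rate is a temperature, and decreasing it is simulated annealing. The estimator is not told $\eta$ and has no memory.

For oracles with values in $[0,1]$ and $d\ge 3$, we show that **such an estimator exists if and only if $\tau\ge d$** (Theorem 4.3). Algorithm 1 attains every such $\tau$, without a Metropolis correction and without discretization error. The converse covers every single-queried gradient whose law is continuous in $x$. It allows arbitrary keys and arbitrary nonlinear processing of the answer, and it assumes the Gibbs property only to leading exponential order as $\eta\to0$.

> **Algorithm 1: Gibbs Stochastic Gradient (GSG)**
>
> **Input:** state $x$, oracle $Q$, constant $\tau\ge d$.
>
> 1. Draw a uniform coordinate $I\in\{1,\dots,d\}$.
> 2. Draw independent bits $K_I\sim\mathrm{Bernoulli}(1/2)$ and $K_i\sim\mathrm{Bernoulli}(x_i)$ for $i\ne I$.
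> 3. Query $q\gets Q(K)$ and set $m\gets\sqrt{d/\tau}\,(2K_I-1)(2q-1)$.
> 4. Draw $S\in\{-1,1\}$ with mean $m$. If $|m|>1$, which requires $q\notin[0,1]$, set $S\gets m$ instead.
> 5. Draw an independent exponential variable $R$ with mean $1$.
>
> **Return:** $G=\sqrt{d\tau}\,R\,S\,e_I$, where $e_I$ is the $I$th basis vector.

**Why the familiar estimators do not work.** ESG and REINFORCE are linear in $Q(K)$, so doubling $Q$ has the same effect as doubling $\eta$. In a Gibbs distribution these two changes have opposite effects. One might instead aim for $\nabla v$ plus isotropic Gaussian noise, as in Langevin dynamics. However, the law of a single-queried estimator is a sum of $2^d$ measures, each of which sees only one value of $Q$. We show that, under the Gibbs property, this forces the whole law of $G$ to be affine in $\nabla v$. Shifted Gaussians are therefore excluded.

## 2 Related Work

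### 2.1 Long-run behavior of stochastic gradient descent

Azizian et al. (2024) describe the stationary law of stochastic gradient descent on the large-deviation scale, building on Freidlin and Wentzell (1984). Its energy depends on the noise, and its ground state need not minimize the objective. We study the inverse problem of choosing the noise so that the energy is the objective, under the single-query constraint.

Langevin methods inject Gaussian noise (Gelfand and Mitter, 1991; Welling and Teh, 2011), and their stationary laws are biased at a fixed step size. A recent analysis of zeroth-order descent shows, through a diffusion approximation, that observation noise can play the same role (arXiv:2612.19924). The closest optimization method is the Poisson SGD of Yoshida et al. (2025), which uses random step lengths and momentum. Its law is approximated by a Gibbs density with a gradient-dependent prefactor. Our update is a plain unbiased gradient step, and its stationary law is exactly Gibbs.

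### 2.2 Exact sampling from noisy evaluations

Piecewise deterministic samplers remain exact when gradients are replaced by unbiased estimates (Fearnhead et al., 2018; Bierkens et al., 2019; Frazier et al., 2024). Among them, the coordinate sampler of Wu and Robert (2020) is closest to Algorithm 1. For discrete states, Sanderski et al. (2026) sample Boltzmann distributions exactly using a random number of noisy evaluations per step.

Our construction belongs to the first family. It can be read as the jump chain of a velocity-jump process that has a constant rate and forgets its velocity at each jump. Turning kernels tilted linearly by a gradient are classical in chemotaxis (Othmer and Hillen, 2002). Gradient-dependent random signs also appear in gradient quantization (Alistarh et al., 2017) and in the Barker proposal (Livingstone and Zanella, 2022). Our contributions are the realization of an exact sampler as a memoryless single-queried gradient, the structure theorem for all such gradients, and the sharp threshold.

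### 2.3 Simulated annealing

Hajek (1988) identifies the critical constant for logarithmic cooling on a finite graph. Our convergence proof adapts the path method of Holley and Stroock (1988) to a nonreversible chain on the cube.

## 3 Stochastic Gradient

Let the state space $\mathcal X$ be either $(0,1)^d$ or $[0,1]^d$. All maps are assumed measurable. The first part of the following definition is that of Sornwanee (2026).

**Definition 3.1.** A *single-queried stochastic gradient* has the form
$$
G(x;\omega,Q)=f\big(x,\omega,Q(K(x;\omega))\big),
$$
where $\omega$ is a random seed and $K(x;\omega)\in\{0,1\}^d$ is the key, and satisfies $\mathbb E\,G(x)=\nabla v(x)$ for all $Q$ and all $x\in\mathcal X$. It is *calibrated* if $\mathbb P(K(x)=y)=p_y(x)$ for all $x,y$. We call it *regular* if, for each $Q$, the law of $G(x)$ is weakly continuous in $x\in\mathcal X$.

A step can leave the cube, so we must specify what happens then.

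**Definition 3.2.** A *boundary rule* is a map $b:\mathcal X\times\mathbb R^d\to\mathcal X$ such that $b(x,z)=z$ for $z\in(0,1)^d$, and $\|b(x,z)-x\|_1\le\|z-x\|_1$ always. SQD is the Markov chain
$$
x\mapsto b\big(x,\,x-\eta G(x)\big),
$$
with a fresh seed at each step.

Examples include clipping, discarding steps that leave the cube, and *reflection*, which applies $r(t)=\operatorname{dist}(t,2\mathbb Z)$ to each coordinate.

**Definition 3.3.** Fix a boundary rule and $\tau>0$. The estimator $G$ is *exactly $\tau$-Gibbs* if, for every $Q$ with values in $[0,1]$ and every $\eta>0$, the law
$$
\pi_\eta(dx)\ \propto\ e^{-v(x)/(\tau\eta)}\,dx
$$
is stationary for SQD. It is *asymptotically $\tau$-Gibbs* if, for every such $Q$, SQD has stationary laws $\pi_\eta$ for small $\eta$ that satisfy
$$
\lim_{\eta\to0}\ \eta\log\int e^{\varphi/\eta}\,d\pi_\eta=\max_{[0,1]^d}\Big(\varphi-\frac{v-\min v}{\tau}\Big)\tag{1}
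$$
for every continuous $\varphi$ on $[0,1]^d$.

Condition (1) is the large deviation principle with rate function $(v-\min v)/\tau$. By Laplace's method, the exact property implies the asymptotic one.

### 3.1 Gibbs Stochastic Gradient

**Theorem 3.4.** *Let $d\ge1$ and $\tau\ge d$. Algorithm 1 is a regular single-queried stochastic gradient on $[0,1]^d$. With reflection, it is exactly $\tau$-Gibbs. For every oracle with values in $[0,1]$ and every $\eta>0$, SQD converges to $\pi_\eta$ geometrically in total variation, from every starting point.*

The proof is an integration by parts. Averaging a function over an exponential step of mean length $\ell$ inverts the operator $1-\ell\,\partial$ or $1+\ell\,\partial$, according to the direction. The bias of the sign $S$ applies the adjoint operator to the Gibbs density, and the two cancel. Details are in Appendix A.1.

**Remark 3.5 (Noisy feedback).** The law of $G$ depends on the oracle only through $\mathbb E[S\mid I]$. It is unchanged if each query returns a fresh $[0,1]$-valued random variable with mean $Q(K)$. A single bit is enough.

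### 3.2 Examples

**Example 3.6 (One variable).** Let $d=\tau=1$, $Q(0)=0$ and $Q(1)=1$. Then $S=1$ and $G=R$. The chain $x\mapsto r(x-\eta R)$ has stationary density proportional to $e^{-x/\eta}$ on $[0,1]$.

We can also recover the Boltzmann distribution of $Q$ itself, at the price of changing the step on the faces of the cube. The modification is in the spirit of the sticky samplers of Bierkens et al. (2023).

**Proposition 3.7 (Sticky faces).** *Let $Q$ have values in $[0,1]$, let $\alpha\in(0,1]$, and put $\ell=\eta\sqrt{d\tau}$. Run Algorithm 1 with clipping, with one change: if $x_I\in\{0,1\}$, move $x_I$ inward by $\ell R$ with probability $\alpha$, and otherwise leave it in place. Then*
$$
e^{-v(x)/(\tau\eta)}\prod_{i=1}^d\Big[dx_i+\frac{\ell}{2\alpha}(\delta_0+\delta_1)(dx_i)\Big]
$$
*is a stationary measure. Its conditional law on the vertices is proportional to $e^{-Q(y)/(\tau\eta)}$.*

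## 4 Temperature

### 4.1 The Least Temperature Is $d\eta$

We first turn the long-run condition (1) into a condition on one step. The equality below is the Hamilton–Jacobi equation of Freidlin–Wentzell theory. We make no tail assumption on $G$, because the single-query structure supplies one.

**Lemma 4.1.** *Let $G$ be regular and asymptotically $\tau$-Gibbs, and let $0<\delta<1/2$.*

1. *If $Q$ has values in $[0,1]$, then $\mathbb E\,e^{-G(x)\cdot\nabla v(x)/\tau}\le1$ for all $x\in\mathcal X$.*
2. *If $Q$ has values in $[\delta,1-\delta]$, then $\mathbb E\,e^{\delta\|G(x)\|_1/(d\tau)}\le4^d$ for all $x\in\mathcal X$.*
3. *If in addition $\max Q-\min Q\le\delta/(4d)$, then equality holds in part 1 for all $x\in(0,1)^d$.*

Call $x\in(0,1)^d$ *generic* if $\|x-y\|_1\notin\{1,d-1\}$ for every vertex $y$. This excludes finitely many hyperplanes.

**Theorem 4.2 (Structure).** *Let $d\ge3$, let $G$ be regular and asymptotically $\tau$-Gibbs, and let $x$ be generic. There are a probability measure $\rho$ on $\mathbb R^d$ with a finite exponential moment, and a bounded map $j:\mathbb R^d\to\mathbb R^d$, both independent of $Q$, with the following properties.*

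*(a) For every $Q$ with values in $(0,1)$, the law of $G(x)$ is*
$$
\big(1+\nabla v(x)\cdot j(\xi)\big)\,\rho(d\xi).
$$

*(b) For every smooth $\psi$ such that $\psi$ and $\nabla\psi$ have polynomial growth,*
$$
\int\psi\,d\rho-\psi(0)=\tau\int j\cdot\nabla\psi\,d\rho .
$$

*(c) We have $\sum_y|\nabla p_y(x)\cdot j(\xi)|\le2$ for $\rho$-almost every $\xi$.*

Thus the output law depends on the $2^d$ values of $Q$ only through $\nabla v(x)$, and it does so affinely. The idea is to perturb $Q$ in two ways that preserve $\nabla v(x)$ and overlap at just one vertex. A mixed difference then isolates the contribution of that vertex. Lemma 4.1 and Theorem 4.2 are proved in Appendix A.2.

**Theorem 4.3 (Sharp threshold).** *For $d\ge3$ and $\tau>0$, the following are equivalent.*

1. *$\tau\ge d$.*
2. *Some regular single-queried stochastic gradient is exactly $\tau$-Gibbs under some boundary rule.*
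3. *Some regular single-queried stochastic gradient is asymptotically $\tau$-Gibbs under some boundary rule.*

*Proof.* Theorem 3.4 gives $1\Rightarrow2$, and Laplace's method gives $2\Rightarrow3$. Assume 3 and fix a generic $x$. For small $a\in\mathbb R^d$, the oracle $Q(y)=\frac12+a\cdot y$ has $\nabla v=a$. Unbiasedness and Theorem 4.2(a) therefore give
$$
\int\xi\,j(\xi)^\top\rho(d\xi)=\mathrm{Id}.\tag{2}
$$

Define
$$
\langle h,k\rangle_*=\frac12\Big[h\cdot k+\Big(\sum_ih_i\Big)\Big(\sum_ik_i\Big)\Big],\qquad N_x(h)=\frac12\sum_y|\nabla p_y(x)\cdot h|.
$$
The first expression is an inner product whose matrix has trace $d$. The second is a norm for every $x\in[0,1]^d$, because $\sum_y y\,(\nabla p_y(x)\cdot h)=h$. Hence
$$
\kappa(x)=\max_{h\ne0}\frac{\|h\|_*}{N_x(h)}
$$
is finite and continuous on the closed cube.

By Theorem 4.2(c), $\|j\|_*\le\kappa(x)$ almost everywhere. Apply Theorem 4.2(b) to $\psi(\xi)=(\|\xi\|_*^2+\varepsilon^2)^{1/2}$. Here $j\cdot\nabla\psi=\langle j,\xi\rangle_*/\psi\le\kappa(x)$, so letting $\varepsilon\to0$ gives $\int\|\xi\|_*\,d\rho\le\tau\kappa(x)$. Together with (2), this yields
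$$
d=\int\langle\xi,j\rangle_*\,d\rho\ \le\ \kappa(x)\int\|\xi\|_*\,d\rho\ \le\ \tau\,\kappa(x)^2 .
$$
Letting $x\to0$ through generic points gives $d\le\tau\kappa(0)^2$.

At $x=0$ we have $\nabla p_0=-(1,\dots,1)$ and $\nabla p_{e_i}=e_i$, and all other gradients vanish. Let $s$ and $t$ be the sums of the positive and negative parts of the entries of $h$. Then
$$
N_0(h)=\tfrac12\big(|s-t|+s+t\big)=\max(s,t),
$$
while
$$
\|h\|_*^2\le\tfrac12\big(s^2+t^2+(s-t)^2\big)=s^2-st+t^2\le\max(s,t)^2 .
$$
So $\kappa(0)\le1$, and $\tau\ge d$. ∎

### 4.2 Variance, Linearity, & Calibration

Sornwanee (2026) leaves open when calibrated keys should be preferred. For the Gibbs property, they cannot be used.

**Corollary 4.4.** *Let $d\ge3$, and let $G$ be regular and asymptotically $\tau$-Gibbs.*

1. *For generic $x$ and every constant oracle with value in $(0,1)$, we have $\mathbb E[GG^\top]=2\tau\,\mathrm{Id}$. In particular $\mathbb E\|G\|_2^2\ge2d^2$. GSG with $\tau=d$ has second moment exactly $2d^2$, for every state and every $[0,1]$-valued oracle.*
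2. *$G$ is not of the form $(Q(K)-c)\,W(x;\omega)$ with a constant baseline $c$. In particular, it is neither an ESG nor an importance-sampled REINFORCE.*
3. *$G$ is not calibrated.*
4. *If (1) holds for all oracles with values in $[0,B]$, then $\tau\ge dB^2$. Hence no single $\tau$ serves all real-valued oracles.*

*Proof.* For part 1, a constant oracle gives the law $\rho$. Apply Theorem 4.2(b) to $\psi=\xi_i\xi_k$ and use (2). The value for GSG follows from $\mathbb ER^2=2$.

For part 2, the constant oracle $q$ would give second moment $(q-c)^2\,\mathbb E\|W\|_2^2$. This cannot equal $2\tau d$ for all $q\in(0,1)$.

For part 3, let $G$ and $G'$ be the outputs for the oracles $\frac12$ and $\frac12+\frac14\mathbf 1_{y=e_1}$, with the same seed. They agree unless $K=e_1$. By Cauchy–Schwarz and Lemma 4.1(2),
$$
\big\|\tfrac14\nabla p_{e_1}(x)\big\|_2^2=\|\mathbb E(G'-G)\|_2^2\le C\,\mathbb P(K(x)=e_1),
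$$
where $C$ does not depend on $x$. As $x\to0$ the left side tends to $1/16$, whereas $p_{e_1}(x)\to0$.

For part 4, consider the estimator $G(x;\omega,BQ)/B$. Its descent on $Q$ at rate $\eta$ is the descent of $G$ on $BQ$ at rate $\eta/B$. It is therefore asymptotically $(\tau/B^2)$-Gibbs, and Theorem 4.3 applies. ∎

## 5 Annealed Single Query Descent

Fix a minimizer $y^*$ of $Q$. The *barrier* of the relaxation is
$$
\Gamma=\sup_{x\in[0,1]^d}\ \inf_{\gamma}\ \Big(\max_\gamma v-v(x)\Big),
$$
where $\gamma$ ranges over continuous paths in the cube from $x$ to $y^*$.

**Theorem 5.1.** *Let $Q$ have values in $(0,1)$, and let $c>\Gamma$. Start reflected SQD from the uniform law, using GSG with $\tau=d$. In epoch $k=1,2,\dots$, take $d\lceil e^{ck}\rceil$ steps with learning rate $1/(dk)$. Then the iterates $X_t$ satisfy*
$$
\mathbb E\,v(X_t)\to\min Q .
$$
*Consequently, independent Bernoulli rounding of $X_t$ returns a global minimizer with probability tending to one.*

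The temperature at time $t$ is asymptotic to $c/\log t$. Since $\Gamma<1$, the choice $c=1$ works for every such oracle. By Remark 3.5, the theorem also holds with one noisy bit per step. The proof is in Appendix A.3.

Let $\Gamma_Q$ be the analogous barrier defined with vertices and edge paths. When the minimizer is unique, single-flip Metropolis annealing at temperature $c/\log t$ converges if and only if $c\ge\Gamma_Q$ (Hajek, 1988).

**Proposition 5.2.** *We always have $\Gamma\le\Gamma_Q$. For every even $d\ge4$, there is an oracle with values in $(0,1)$ and a unique minimizer such that $\Gamma\le d^{-1/2}$ and $\Gamma_Q\ge\frac12-d^{-2}$.*

*Proof.* Since $v$ is affine in each coordinate, any point can be moved to a vertex, one coordinate at a time, without increasing $v$. Following an edge path from there proves the first claim.

For the second, we use a spike of the kind studied by Farhi et al. (2002):
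$$
Q(y)=\tfrac14+\tfrac12\mathbf 1_{\|y\|_1=d/2}+\|y\|_1/d^2 .
$$
Its unique minimizer is $0$. An edge path from weight $d/2+1$ to $0$ must visit weight $d/2$, so $\Gamma_Q\ge\frac12-d^{-2}$.

In the cube, first descend to a vertex. If its weight is at most $d/2$, continue down along edges to $0$. Otherwise follow edges up to $(1,\dots,1)$, and then the diagonal to $0$. On this route from the vertex,
$$
v-\min v\le\tfrac12\binom d{d/2}2^{-d}+\frac1d\le\frac1{2\sqrt d}+\frac1d\le\frac1{\sqrt d}.\qquad∎
$$

This compares cooling constants. It is not a bound on running time as a function of $d$.

## 6 Conclusion

The noise of an unbiased single-queried gradient can be chosen so that descent is an exact Gibbs sampler for every $[0,1]$-valued objective. For $d\ge3$, the least temperature available to a regular estimator is $d\eta$, and relaxing exactness to a large deviation principle does not lower it. Every such estimator is uncalibrated and nonlinear in the oracle's answer, although its law is affine in the true gradient.

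We have not determined the threshold for $d\le2$, or for several queries per step. We also do not know whether a Gibbs estimator can be obtained, as ESG is, by differentiating an unbiased value estimator with continuous paths.

# Appendix

## A Deferred Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 3.4.** Write $x^{i\to s}$ for $x$ with its $i$th coordinate replaced by $s$. Since $K_I$ is a fair bit and $v$ is multilinear,
$$
\mathbb E[S\mid I=i]=\sqrt{d/\tau}\,\big(v(x^{i\to1})-v(x^{i\to0})\big)=\sqrt{d/\tau}\ \partial_iv(x).\tag{3}
$$
Hence $\mathbb EG=\nabla v$ for every real-valued oracle. The law of $G(x)$ is a finite mixture of fixed laws with weights polynomial in $x$, so $G$ is regular.

Now let $Q$ have values in $[0,1]$. It suffices to show that updating a given coordinate $i$ preserves its conditional Gibbs law. Fix the other coordinates and put
$$
\ell=\eta\sqrt{d\tau},\qquad w(s)=e^{-v(x^{i\to s})/(\tau\eta)}.
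$$
Then $\ell w'/w=-\sqrt{d/\tau}\,\partial_iv$. By (3), the coordinate moves from $s$ to $r(s\pm\ell R)$ with probability $\frac12(1\pm\ell w'(s)/w(s))$.

For continuous $\varphi$ on $[0,1]$, let $F_\pm(s)=\mathbb E\,\varphi(r(s\pm\ell R))$. For example,
$$
F_+(s)=\frac1\ell\int_s^\infty\varphi(r(u))\,e^{-(u-s)/\ell}\,du .
$$
Differentiating gives $F_\pm=\varphi\pm\ell F_\pm'$ on $[0,1]$. The transition operator $P$ of the coordinate therefore satisfies
$$
w\,P\varphi=\tfrac12(w+\ell w')F_++\tfrac12(w-\ell w')F_-=w\varphi+\tfrac\ell2\big(w\,(F_+-F_-)\big)'.
$$
Integrating,
$$
\int_0^1(P\varphi-\varphi)\,w\,ds=\frac\ell2\Big[w\,(F_+-F_-)\Big]_0^1.\tag{4}
$$
The map $r$ is symmetric about both $0$ and $1$, so $F_+=F_-$ at both endpoints. The right side vanishes, which proves stationarity.

For either sign, the new coordinate has density at least $e^{-2/\ell}/\ell$ on $[0,1]$, since $r$ maps every interval of length $2$ onto $[0,1]$. In $d$ steps, the coordinates are chosen in the order $1,\dots,d$ with probability $d^{-d}$. The $d$-step kernel thus dominates $(e^{-2/\ell}/(d\ell))^d$ times Lebesgue measure on the cube. Doeblin's criterion gives geometric convergence. ∎

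**Proof of Proposition 3.7.** Identity (4) remains valid with $r$ replaced by clipping. Now $F_+(1)=\varphi(1)$ and $F_-(0)=\varphi(0)$, so its right side equals
$$
-\tfrac\ell2\Big[w(0)\big(F_+(0)-\varphi(0)\big)+w(1)\big(F_-(1)-\varphi(1)\big)\Big].
$$
At the endpoints, $P\varphi-\varphi$ equals $\alpha(F_+(0)-\varphi(0))$ and $\alpha(F_-(1)-\varphi(1))$. The atoms there have masses $\ell w(0)/(2\alpha)$ and $\ell w(1)/(2\alpha)$, so their contributions cancel the displayed term. Finally, $v=Q$ on the vertices, and the product reference measure gives all vertices equal mass. ∎

### A.2 Proofs for Section 4

For a state $x$, a vertex $y$ and a number $q$, define the subprobability measure
$$
\mu_{y,q}(B)=\mathbb P\big(K(x;\omega)=y,\ f(x,\omega,q)\in B\big).
$$
We suppress its dependence on $x$. The single-query property gives
$$
\operatorname{Law}G(x)=\sum_y\mu_{y,Q(y)}.\tag{5}
$$

**Proof of Lemma 4.1.** *Part 1.* Fix $x_0\in(0,1)^d$ and $\varepsilon>0$, and put
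$$
\varphi(x)=v(x)/\tau-\varepsilon\|x-x_0\|_2^2 .
$$
Let $X_\eta$ have law proportional to $e^{\varphi/\eta}\pi_\eta$. The limit in (1) equals $\min v/\tau$ for both test functions $\varphi$ and $v/\tau$. Subtracting the two limits gives
$$
\eta\log\mathbb E\,e^{\varepsilon\|X_\eta-x_0\|_2^2/\eta}\to0 .
$$
By Markov's inequality, $X_\eta\to x_0$ in probability.

Let $G_\eta=G(X_\eta)$ be drawn with a fresh seed, let $X_\eta'$ be the resulting next state, and put
$$
D_\eta=\frac{\varphi(X_\eta')-\varphi(X_\eta)}\eta .
$$
Stationarity of $\pi_\eta$, tested against $e^{\varphi/\eta}$, says exactly that
$$
\mathbb E\,e^{D_\eta}=1.\tag{6}
$$
By regularity, $G_\eta$ converges in law to $G(x_0)$. In particular, $X_\eta'=X_\eta-\eta G_\eta$ with probability tending to one. Taylor's formula then shows that $D_\eta$ converges in law to $-G(x_0)\cdot\nabla v(x_0)/\tau$. Fatou's lemma and (6) prove part 1 at $x_0$. If $\mathcal X$ is closed, regularity and another application of Fatou's lemma extend the inequality to the boundary.

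*Part 2.* Fix a vertex $y$, a value $q\in[\delta,1-\delta]$ and signs $\sigma\in\{-1,1\}^d$. The oracle
$$
z\mapsto q+\frac\delta d\,\sigma\cdot(z-y)
$$
has values in $[0,1]$, equals $q$ at $y$, and has gradient $\delta\sigma/d$. Part 1 and (5) give
$$
\int e^{-\delta\sigma\cdot\xi/(d\tau)}\,\mu_{y,q}(d\xi)\le1 .
$$
Summing over $\sigma$ gives $\int e^{\delta\|\xi\|_1/(d\tau)}d\mu_{y,q}\le2^d$. Now take $q=Q(y)$ and sum over $y$.

*Part 3.* Here $|\partial_iv|\le\delta/(4d)$. Choose $\varepsilon=\delta/(8d\tau)$ in part 1, so that $|\partial_i\varphi|\le\delta/(2d\tau)$ on the cube. The boundary rule gives $|D_\eta|\le\delta\|G_\eta\|_1/(2d\tau)$, so $\mathbb E\,e^{2D_\eta}\le4^d$ by part 2. The variables $e^{D_\eta}$ are therefore uniformly integrable, and (6) passes to the limit. ∎

**Proof of Theorem 4.2.** We will use the following standard fact. If a finite signed measure has an exponential moment and its Laplace transform vanishes near the origin, then it is zero. Indeed, the transform is holomorphic in a tube around the imaginary subspace, so the Fourier transform vanishes too. All the required moments come from Lemma 4.1(2).

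Define the linear map $Au=\sum_yu(y)\nabla p_y(x)$, so that $AQ=\nabla v(x)$. It sends constants to $0$, and it sends the function $y\mapsto a\cdot y$ to $a$.

*Step 1: two perturbations that overlap in one vertex.* We have
$$
\nabla p_z(x)=p_z(x)\,D\,(z-x),\qquad D=\operatorname{diag}\Big(\frac1{x_i(1-x_i)}\Big).
$$
Fix a vertex $y$. The $d$ vertices at distance $1$ from $y$ are affinely independent, and so are the $d$ vertices at distance $d-1$. Since $d\ge3$, these sets are disjoint and do not contain $y$. Since $x$ is generic, it lies in neither affine hull. Thus the vectors $\nabla p_z(x)$ indexed by either set form a basis of $\mathbb R^d$.

Expanding $\nabla p_y(x)$ in the two bases gives $u,u'\in\ker A$ with $u(y)=u'(y)=1$, whose supports meet only at $y$.

*Step 2: each $\mu_{y,q}$ is affine in $q$.* Fix $0<\delta<1/4$ and consider
$$
Q_{s,s'}(z)=q+a\cdot(z-y)+s\,u(z)+s'u'(z).
$$
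There is $h_0>0$ such that Lemma 4.1(3) applies to this oracle whenever $q\in[2\delta,1-2\delta]$ and $\|a\|_\infty,|s|,|s'|\le h_0$. Since $AQ_{s,s'}=a$, we obtain
$$
\sum_z\int e^{-a\cdot\xi/\tau}\,\mu_{z,Q_{s,s'}(z)}(d\xi)=1 .
$$
Add these identities for $(s,s')=(h,0)$ and $(0,-h)$, and subtract those for $(0,0)$ and $(h,-h)$. Every term with $z\ne y$ depends on at most one of $s,s'$, so it cancels. What remains says that the Laplace transform of $\mu_{y,q+h}+\mu_{y,q-h}-2\mu_{y,q}$ vanishes near the origin. Therefore
$$
\mu_{y,q+h}+\mu_{y,q-h}=2\mu_{y,q}\qquad\big(q\in[2\delta,1-2\delta],\ |h|\le h_0\big).
$$

Fix a Borel set $B$. Subdividing any subinterval of $[2\delta,1-2\delta]$ into an even number of equal steps of length at most $h_0$ shows that $q\mapsto\mu_{y,q}(B)$ is midpoint affine there. It is bounded, so it is affine. Letting $\delta\to0$, we obtain
$$
\mu_{y,q}=\mu_{y,1/2}+(q-\tfrac12)\,\nu_y\qquad(0<q<1),
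$$
where $\nu_y=4(\mu_{y,3/4}-\mu_{y,1/2})$.

Put $\rho=\sum_y\mu_{y,1/2}$. This is the law of $G(x)$ for the constant oracle $1/2$, so it has an exponential moment. Positivity of the measures $\mu_{y,q}$ gives $|\nu_y(B)|\le2\rho(B)$ for all $B$. Thus $\nu_y=k_y\rho$ with $|k_y|\le2$, and (5) becomes
$$
\operatorname{Law}G(x)=\Big(1+\sum_y\big(Q(y)-\tfrac12\big)k_y\Big)\rho\tag{7}
$$
for every $Q$ with values in $(0,1)$.

*Step 3: proof of (a).* Let $u$ be any element of $\ker A$. For small $a$ and a fixed small $s\ne0$, apply Lemma 4.1(3) and (7) to the oracles $\frac12+a\cdot y$ and $\frac12+a\cdot y+s\,u(y)$. Both have gradient $a$ at $x$, so subtraction gives
$$
\int e^{-a\cdot\xi/\tau}\sum_yu(y)k_y(\xi)\,\rho(d\xi)=0 .
$$
Hence $\sum_yu(y)k_y=0$ almost everywhere.

Define $j=\sum_yk_y\,y$, which is bounded. For any $Q$, the function $u(y)=Q(y)-\frac12-\nabla v(x)\cdot y$ lies in $\ker A$. Consequently $\sum_y(Q(y)-\frac12)k_y=\nabla v(x)\cdot j$ almost everywhere, and (7) gives (a).

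*Step 4: proof of (b).* For the oracle $\frac12+a\cdot y$ with $a$ small, Lemma 4.1(3) now reads
$$
\int e^{-a\cdot\xi/\tau}\big(1+a\cdot j(\xi)\big)\,\rho(d\xi)=1 .
$$
This is (b) for $\psi(\xi)=e^{-a\cdot\xi/\tau}$. By analytic continuation it holds for all purely imaginary $a$. Fourier inversion gives (b) for smooth compactly supported $\psi$. A cutoff and dominated convergence give the general case, since $j$ is bounded and $\rho$ has all moments.

*Step 5: proof of (c).* The density in (a) is nonnegative. Taking all rational-valued oracles and then limits, we find that for almost every $\xi$,
$$
1+\sum_yQ(y)\,\nabla p_y(x)\cdot j(\xi)\ge0\quad\text{for all $Q$ with values in }[0,1].
$$
For such $\xi$, let $Q$ be the indicator of those $y$ with $\nabla p_y(x)\cdot j(\xi)<0$. Since $\sum_y\nabla p_y(x)=0$, the displayed sum then equals $-\frac12\sum_y|\nabla p_y(x)\cdot j(\xi)|$. This proves (c). ∎

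### A.3 Proof for Section 5

**Proof of Theorem 5.1.** In epoch $k$, the mean step length is $1/k$, and Theorem 3.4 gives the stationary law $\pi_k\propto e^{-kv}dx$. Let $\Pi_k$ be the $d$-step kernel. Below, $C$ denotes constants that depend on $Q$ and $d$ but not on $k$. For $g\in L^2(\pi_k)$, put
$$
\mathcal E(g)=\|g\|^2_{L^2(\pi_k)}-\|\Pi_kg\|^2_{L^2(\pi_k)}=\int\operatorname{Var}_{\Pi_k(x,\cdot)}(g)\,\pi_k(dx).
$$

*Step 1: a local estimate.* Divide the cube into $k^d$ closed boxes of side $1/k$. Say that two boxes touch if they intersect. Since $|\partial_iv|\le1$, the density of $\pi_k$ varies by a factor of at most $e^d$ on each box.

By (3), each sign has probability at least $\beta=(1-\max Q+\min Q)/2>0$. Suppose that $x\in B$ and that $B'$ touches $B$. Updating the coordinates in order, each by a distance at most $2/k$, shows that
$$
\Pi_k(x,dx')\ge(\beta e^{-2}k/d)^d\,dx'\quad\text{on }B\cup B'.
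$$
Write $g_B$ and $\operatorname{Var}_Bg$ for the mean and variance under the uniform law on $B$. The last display gives
$$
\operatorname{Var}_Bg+(g_B-g_{B'})^2\le C\operatorname{Var}_{\Pi_k(x,\cdot)}(g).
$$
Integrating over $x\in B$, we get
$$
\pi_k(B)\big[\operatorname{Var}_Bg+(g_B-g_{B'})^2\big]\le C\,\mathcal E(g).\tag{8}
$$

*Step 2: a global estimate.* Let $B_*$ be the box containing $y^*$. Given a box $B$, choose $x\in B$ and a path from $x$ to $y^*$ on which $v\le v(x)+\Gamma+1/k$. Among the boxes met by this path there is a chain $B=B_0,\dots,B_n=B_*$ of distinct boxes, with consecutive ones touching. It satisfies $n\le k^d$ and $\pi_k(B)\le Ce^{\Gamma k}\pi_k(B_i)$ for every $i$. By Cauchy–Schwarz and (8),
$$
\int_B(g-g_{B_*})^2d\pi_k\le C\pi_k(B)\Big[\operatorname{Var}_Bg+n\sum_{i<n}(g_{B_i}-g_{B_{i+1}})^2\Big]\le Ck^{2d}e^{\Gamma k}\,\mathcal E(g).
$$
Summing over $B$ gives $\lambda_k\operatorname{Var}_{\pi_k}g\le\mathcal E(g)$, where $\lambda_k=C^{-1}k^{-3d}e^{-\Gamma k}$. So the squared norm of $\Pi_k$ on mean-zero functions is at most $1-\lambda_k$. The same holds for its adjoint, which evolves densities with respect to $\pi_k$.

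*Step 3: cooling.* Let $a_k$ be the squared $L^2(\pi_k)$ norm of the density of the iterate at the start of epoch $k$. The uniform start gives $a_1<\infty$. Since $0\le v\le1$, we have $d\pi_k/d\pi_{k+1}\le e$. Hence
$$
a_{k+1}\le e\Big(1+a_k\exp\big(-\lambda_ke^{ck}\big)\Big).
$$
Because $c>\Gamma$, we have $\lambda_ke^{ck}\to\infty$, so the sequence $a_k$ is bounded.

The norm of the density does not increase within an epoch. For every time $t$ in epoch $k$, Cauchy–Schwarz therefore gives
$$
\mathbb E\,v(X_t)-\min v\le\sqrt{a_k}\ \|v-\min v\|_{L^2(\pi_k)}.
$$
The right side tends to zero by Laplace's method, and $\min v=\min Q$.

Finally, the rounded point $Y_t$ satisfies $\mathbb E\,Q(Y_t)=\mathbb E\,v(X_t)$. Since $Q$ takes finitely many values, it follows that $\mathbb P(Q(Y_t)>\min Q)\to0$. ∎
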